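# The Classical Decision Problem in ε-Logic: Quantifier Prefixes and Sharp Error Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ε-logic of Terwijn and Kuyper, $\exists$ is classical and $\forall$ means "on a set of probability at least $1-\epsilon$." For relational sentences without equality and every rational $\epsilon\in(0,1)$, we classify quantifier prefixes by decidability.

Validity over finite, countable, or all models is decidable exactly when the prefix has length at most two or has the form $\forall^k\exists^m$ with $k\epsilon<1$. Satisfiability over countable or all models is decidable exactly when the number $k$ of universal quantifiers satisfies $k\le2$ or $k(1-\epsilon)\le1$.

The same criterion governs finite satisfiability, provided $k\ne2$ or $\epsilon\ge3/7$. For $k=2$ and $\epsilon<1/4$, finite satisfiability is equivalent to Hilbert's tenth problem over $\mathbb Q$. The only case left open is finite satisfiability with $k=2$ and $1/4\le\epsilon<3/7$.

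## 1 Introduction

A general statement learned from random examples can be trusted only up to an error. Terwijn's ε-logic [15, 10] builds this error into first order semantics: each model carries a probability measure, and a universal statement may fail on a set of measure $\epsilon$.

Deduction in this logic is hard. Terwijn [16] proved validity undecidable, Kuyper [8, 9] obtained analytical lower bounds, and Yang [17] studied finite and countable models.

| | all models | finite models | countable models |
|---|---|---|---|
| satisfiability | $\Sigma^1_1$-complete [9] | $\Sigma^0_1$-complete [17] | left open in [17] |
| validity | $\Pi^1_1$-hard [8] | $\Pi^0_1$-complete [17] | $\Sigma^0_1$-hard [17] |

*Table 1: Earlier results, for rational $\epsilon\in(0,1)$ and sufficiently rich relational languages.*

Yang also proved the monadic fragment decidable and asked whether other fragments are easier than the full logic. In first order logic, the standard answer to such a question is the classification of quantifier prefixes [4]. We carry out that classification for ε-logic.

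Fix a rational $\epsilon\in(0,1)$ and a prefix $\pi\in\{\forall,\exists\}^*$. The input is a prenex sentence with prefix $\pi$, in an arbitrary relational vocabulary without equality.

**Theorem A.** *Over finite, countable, or all models, ε-validity is decidable if and only if $|\pi|\le2$, or $\pi=\forall^k\exists^m$ with $k\epsilon<1$.*

**Theorem B.** *Let $\pi$ have $k$ universal quantifiers. Over countable or all models, ε-satisfiability is decidable if and only if $k\le2$ or $k(1-\epsilon)\le1$. The same holds over finite models, provided $k\neq2$ or $\epsilon\ge3/7$.*

**Theorem C.** *If $\pi$ has exactly two universal quantifiers and $\epsilon<1/4$, then finite ε-satisfiability is many-one equivalent to deciding whether an integer polynomial has a rational zero.*

Recent preprints [13, 3] prove the latter problem undecidable. Our proofs do not depend on them. All our lower bounds use only unary and binary predicates, though their number is not bounded.

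The classification differs from the classical one in both directions, and it depends on $\epsilon$.

| problem (all models) | first order logic | ε-logic |
|---|---|---|
| satisfiability, $\forall\exists\forall$ | undecidable | decidable |
| satisfiability, $\forall\forall\forall$ | decidable | undecidable iff $\epsilon<2/3$ |
| validity, $\forall\forall\forall$ | decidable | undecidable iff $\epsilon\ge1/3$ |
| validity, $\forall\forall\exists$ | decidable | undecidable iff $\epsilon\ge1/2$ |
| validity, $\exists\exists\forall$, $\forall\exists\forall$, $\exists\forall\forall$ | decidable | undecidable |

*Table 2: Some consequences of Theorems A and B.*

The main difficulty is that $\forall$ does not distribute over conjunction in ε-logic. Each new axiom therefore brings new quantifiers. Long conjunctions are available in [8, 9, 17], and also in the undecidability proofs for richer probability logics [1] and percentage quantifiers [2]. We must enforce arbitrarily many constraints with three quantifiers and one threshold. To do so, we let the first two variables select a constraint and arrange that no constraint can be avoided. In spirit this is close to the undecidability of density problems in extremal combinatorics [7, 11].

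Several devices are borrowed. Adjusting thresholds by unary predicates and copies of a model goes back to [10, 8]. Geometrically decreasing weights appear in [17]. Our cyclic labelings are the circulant digraphs familiar from the Caccetta–Häggkvist problem [5].

Section 2 fixes the semantics and develops the cyclic labelings. Sections 3.1 and 3.2 treat the decidable cases, and Sections 3.3–3.5 the undecidable ones. Section 3.6 assembles Theorems A and B, and Section 3.7 proves Theorem C.

### 1.1 Notation and Prerequisites

Languages have no equality, constants, or function symbols. Two sets are *recursively inseparable* if no decidable set contains one and avoids the other. We use three classical results.

* **(P1)** The first order theory of the ordered field of reals is decidable [14].
* **(P2)** The finite sets of Wang tiles admitting a doubly periodic tiling are recursively inseparable from those admitting no tiling of $\mathbb N^2$ [6; 4, §3.1].
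* **(P3)** Among classical $\forall\exists\forall$ sentences with unary and binary predicates, the finitely satisfiable ones are recursively inseparable from the unsatisfiable ones [4, §3.1].

## 2 Probability Logics

### 2.1 E-logic and Its Dual

An *ε-model* is a structure with a probability measure, in which the relations are measurable for the product σ-algebras and all subsets definable with parameters in ε-logic are measurable. On a countable model, we may assume that every subset is measurable [17, Prop. 2.3.4].

From now on $\forall$ is classical, except in the prefix $\pi$ of Theorems A–C. Given a threshold $\tau$, write $Q^{\ge}$ and $Q^>$ for "on a set of measure $\ge\tau$" and "on a set of measure $>\tau$."

* A prenex sentence is ε-true iff it holds after replacing $\forall$ by $Q^\ge$, with $\tau=1-\epsilon$.
* It fails to be ε-true iff its negated matrix holds under the *dual prefix*. This replaces $\exists$ by $\forall$ and $\forall$ by $Q^>$, with $\tau=\epsilon$.

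The second reading is Yang's F-logic. Both of our problems thus become satisfiability problems. Often we rescale the measure $\mu$ to have total mass $T=1/\tau>1$, so that the threshold is $1$.

For a sentence with quantified variables $x,y,z$, in this order, call $(x,y)$ *good* if the subformula beginning with the quantifier on $z$ holds. Call $x$ *good* if the subformula beginning with the quantifier on $y$ holds.

### 2.2 Labels and Slices

Fresh unary predicates can describe any finite partition of the universe without axioms: let each truth pattern name a part. We call the parts *labels*. Since there is no equality, we may always split an element into finitely many copies that share its mass.

Let $f(z)\in\{0,1/N,\dots,1\}$ be given by quantifier-free cases, possibly with parameters. Introduce a fresh partition into $N$ faces, called a *die*. The *slices* of $f$ are the quantifier-free definable sets
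$$\{z:((\operatorname{face}(z)+t)\bmod N)<Nf(z)\},\qquad t\in\mathbb Z_N.$$
In every model, their average mass is $\int f\,d\mu$. If the die is *fair*, meaning uniform and independent of the other data, each slice has exactly this mass.

### 2.3 Cyclic Labelings

For $0\le p<q$ and $i\in\mathbb Z_q$, put $J_i=\{i+1,\dots,i+p\}$.

**Lemma 2.3.1.** *Let $\nu$ be a probability distribution on $\mathbb Z_q$ with support $S$.*

1. *Some $i\in S$ has $\nu(J_i)\le p/q$.*
2. *If $p\ge1$, $\gcd(p,q)=1$, and $\nu(J_i)>p/q-1/q^2$ for all $i\in S$, then $S=\mathbb Z_q$.*
3. *Suppose $pb-aq=1$, $0<a<b$, and $m+p<q$. If $\nu(J_i)\ge a/b$ for all $i\in S$, strictly when $i\notin[1,m]$, then $S=\mathbb Z_q$.*

*Proof.* We may assume $\nu(J_i)>0$ on $S$. Send $i\in S$ to the last member of $S$ in $J_i$. This map has a cycle, with $L\le q$ members, that winds $H$ times around $\mathbb Z_q$. Summing over the cycle gives
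$$\sum\nu(J_i)=H\le Lp/q.$$
This proves (1).

In (2), $H/L<p/q$ would imply $H/L\le p/q-1/q^2$. So $H/L=p/q$, and $L=q$.

In (3), the cycle cannot lie within $[1,m]$, as its largest member would have no successor there. Hence $bH-aL\ge1$, and
$$L=b(pL-qH)+q(bH-aL)\ge q.\qquad\blacksquare$$

Given $a/b\in(0,1)$ in lowest terms and an integer $m$, there are arbitrarily large $p,q$ with
$$pb-aq=1,\qquad m<p,\qquad m+p<q,\qquad b(m+1)<q.\tag{1}$$
For weights $\mu$ on $\mathbb Z_q$ of total $1+\alpha$, define the *surpluses*
$$s_i=\mu(J_i)-a/b-\alpha.$$
The *window* of $j$ is $\{j-1+tp:0\le t<b\}$.

**Lemma 2.3.2.** *Assume (1). Then*
$$\mu(j)=\sum_{i\text{ in the window of }j}s_i+(b-a)\alpha,\qquad \sum_is_i=\frac1b-(q-p)\alpha.\tag{2}$$
*Every $(s,\alpha)$ satisfying the second equation arises from real weights $\mu$. The window of $j$ contains $j-1$ and $j-p$, and it meets $[0,m]$ at most once.*

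*Proof.* The $b$ consecutive intervals indexed by the window have total length $aq+1$. They cover $j$ exactly $a+1$ times and every other label $a$ times. This gives the first equation. The second follows from $\sum_i\mu(J_i)=p(1+\alpha)$.

These counts show that the linear map $\mu\mapsto(\mu(J_i))_i$ is injective. It is therefore bijective, which gives the converse.

Since $bp\equiv1\pmod q$, the last member of the window is $j-p$. Finally, if $tp\equiv d$ with $0<t<b$ and $|d|\le m$, then $t\equiv bd$. By (1) this means $t=bd$, which is impossible. ∎

## 3 Validities and Satisfiabilities

Throughout this section, $\tau=1/T\in(0,1)$ is rational.

### 3.1 Small Thresholds

**Proposition 3.1.1.** *Satisfiability is decidable, and implies finite satisfiability, for*

1. *prefixes over $\{\exists,Q^\ge\}$ with $k\le T$ measure quantifiers;*
2. *prefixes $(Q^>)^k\forall^m$ with $k<T$.*

*Proof.* A model remains a model when each measure quantifier is replaced by $\exists$. The resulting classical sentence has prefix $\exists^*\forall^*$. If satisfiable, it has a model consisting of its witnesses, or of one point if there are none.

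Conversely, in such a model give mass $1/k$ to the witness of each former measure quantifier, counting repetitions. This satisfies the original sentence. If $k=0$, any measure works. ∎

### 3.2 Two Quantifiers

We first construct regular graphs of arbitrary real density on countable spaces.

**Lemma 3.2.1.** *For each $p\in[0,1]$, some countable probability space carries a symmetric relation all of whose sections have measure $p$. The space can be finite if $p$ is rational.*

*Proof.* Run the subtractive Euclidean algorithm from $(A,B)=(p,1-p)$, creating one point at each step.

* If $A\ge B>0$, the point has weight $B$ and is related to all later points, but not to itself. Replace $A$ by $A-B$.
* If $B>A>0$, the point has weight $A$ and is related to itself, but to no later point. Replace $B$ by $B-A$.
* If $AB=0$, stop with a point of weight $A+B$, related to itself iff $A>0$.

The unassigned mass is $A+B$. The process stops for rational $p$, and otherwise $A+B\to0$. Each new point is related to mass $p-A$ among the earlier points, and to mass $A$ among the rest. ∎

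Consider $\phi=\exists\vec c\,Q^\ge x\,\exists\vec u\,Q^\ge y\,\exists\vec v\,\psi$, over probability measures. A *description* of a tuple of variables assigns truth values to all atoms in those variables. Fix a description of $\vec c$; there are finitely many to try.

A *type* is a description of $(\vec c,x,\vec u)$ extending this one, marked either active or inactive. A *link* from type $s$ to type $t$ describes $(\vec c,x,y)$. It must agree with $s$ on $(\vec c,x)$, and with $t$, after renaming, on $(\vec c,y)$.

A link *serves* its first end if it extends, together with $s$, to a description satisfying $\psi$. Serving the second end is defined symmetrically. A type is *self-serving* if it extends to a description satisfying $\psi(\vec c,x,\vec u,x,\vec v)$.

Let $\Sigma$ be the following system in unknowns $m_s,p_{st}\in[0,1]$:

* $\sum_sm_s=1$ and $\sum_{s\text{ active}}m_s\ge\tau$;
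* $\sum_tp_{st}m_t\ge\tau$ for each active $s$ with $m_s>0$;
* $p_{st}=0$ if no link from $s$ to $t$ serves its first end;
* $p_{st}+p_{ts}\le1$ if no such link serves both ends.

Let $h_s\in\{0,\frac12,1\}$ be the bound that the last two clauses place on $p_{ss}$. The system $\Sigma'$ additionally requires "$p_{ss}=0$ or $p_{ss}<h_s$" whenever $s$ is not self-serving.

**Lemma 3.2.2.** *Allowing any description of $\vec c$, the sentence $\phi$ has*

1. *a model iff $\Sigma$ has a real solution;*
2. *a countable model iff $\Sigma'$ has a real solution;*
3. *a finite model iff $\Sigma'$ has a rational solution.*

*Proof.* Take a model, with witnesses $\vec c$. If $x$ has successful witnesses $\vec u$, give it the first active type that such witnesses realize. Give every other $x$ the inactive type of $(\vec c,x,x,\dots,x)$. These classes are definable. Let $m_s$ be their masses.

Let $p_{st}$ be the probability that the link between independent elements of types $s,t$ serves its first end, or $0$ if $m_sm_t=0$. Averaging over $x$ gives $\Sigma$.

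In a countable model, we need not count the pairs $(x,x)$ whose type is not self-serving. These pairs have positive mass when the type does, so we obtain $\Sigma'$. In a finite model, we can first make the weights rational: lower bounds of $\tau$ on specified subsets define a rational polyhedron.

Conversely, take a solution of $\Sigma'$ and discard the types of mass zero. For each pair $s<t$, in some ordering of the types, take a space $\Omega_{st}=\Omega_{ts}$ from Lemma 3.2.1 with density $p_{st}$. The elements of type $s$ form the space $\mathbb Z_n\times\prod_{t\ne s}\Omega_{st}$, scaled to mass $m_s$. Here $n$ is large and odd.

Between types $s<t$, use a link serving both ends if there is one. Otherwise serve $s$ on the pairs related in $\Omega_{st}$, and $t$ on the other pairs, whenever such links exist.

Within type $s$, again serve both ends if possible. Otherwise follow a regular tournament on $\mathbb Z_n$. Each element is then served by a fraction at least $h_s(1-1/n)$ of its own type. If $s$ is self-serving, the link treating $y$ as a copy of $x$ serves both ends, and the fraction is $1$. Choose any unspecified links arbitrarily.

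Finally, add $\vec c$, $\vec u(x)$ and $\vec v(x,y)$ as distinct new null elements, with the required descriptions. Those descriptions agree wherever they overlap. We obtain a countable model, which is finite for a rational solution.

For a solution of $\Sigma$, use a copy of $[0,1)$ for each type. Use the relations $((x+y)\bmod1)<p_{st}$ and the tournament $0<((y-x)\bmod1)<\frac12$. After adding witnesses, the universe and relations are semilinear. The length of a one-dimensional semilinear section is a semilinear function of its parameters. Hence all definable sets are semilinear, and so measurable. ∎

**Proposition 3.2.3.**

1. *For prefixes over $\{\exists,Q^\ge\}$ with two measure quantifiers, satisfiability and countable satisfiability are decidable. If $\tau\le4/7$, satisfiability implies finite satisfiability.*
2. *For $Q^>Q^>$ and $\forall Q^>$, satisfiability is decidable and implies finite satisfiability.*

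*Proof.* (1) Decidability follows from (P1). For the second claim, Proposition 3.1.1 lets us assume $\frac12<\tau\le\frac47$. Take a solution of $\Sigma$.

Suppose that active types $s,t$ of positive mass have $p_{st},p_{ts}>0$. Since $\tau>\frac12$, some type $u$ has $p_{su},p_{tu}>0$. Give its inactive version $u'$ mass $\frac37$, with $p_{su'}=p_{tu'}=1$. If $s\ne t$, put $m_s=m_t=\frac27$ and $p_{st}=p_{ts}=\frac12$. If $s=t$, put $m_s=\frac47$ and $p_{ss}=\frac14$. With all other unknowns zero, this is a rational solution of $\Sigma'$.

If there are no such types, reset $p_{st}$ to $0$ when $s$ is inactive or $m_sm_t=0$. Raise the other positive $p_{st}$ to $1$. Keeping the zero masses fixed, we are left with rational linear constraints on $m$. Again $\Sigma'$ has a rational solution.

(2) Use the same systems without $\vec c,\vec u,\vec v$, replacing $\ge\tau$ by $>\tau$. For $\forall Q^>$, allow only active types. Any solution of $\Sigma$ can now be perturbed to a rational solution of $\Sigma'$, by slightly lowering the positive $p_{st}$ and approximating the positive $m_s$. ∎

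### 3.3 A Classical Last Quantifier

**Proposition 3.3.1.** *Satisfiability over finite, countable, or all models is undecidable for $\forall Q^>\forall$. It is also undecidable for $Q^>Q^>\forall$ when $T\le2$.*

*Proof.* Given a classical sentence $\forall x\exists y\forall z\,\theta$ and a fraction $\rho=a/b\in[0,1)$, use labels $\mathbb Z_b$ with intervals $J_i$ of length $a$. For $x$ of label $i$, let $\psi$ say
$$y\in J_i\ \lor\ \bigl(y\in i\land(z\in i\to\theta(x,y,z))\bigr).$$

For $\forall x\,Q^>y\,\forall z\,\psi$, take $\rho=\tau$. A finite classical model gives a finite model: put one uniformly weighted copy on each label. Conversely, in any model, Lemma 2.3.1(1) supplies a nonempty label $i$ with $\mu(J_i)\le\tau$. Every $x\in i$ needs a witness in $i$, so this label is a classical model.

For $Q^>Q^>\forall$, use total mass $T$ and take $\rho=2-T$. Allow unlabeled elements, and use the matrix "$x$ is labeled, and $y$ is unlabeled or $\psi$ holds." A finite classical model works as before, with labeled mass slightly above $1$.

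Conversely, let the set $G$ of good $x$ have mass $g>1$. For $x\in G$, the good $y$ meet $G$ in mass greater than $1+g-T\ge g\rho$. Apply Lemma 2.3.1(1) to the labels within $G$. For some $i$, the set $G\cap i$ is a classical model.

Both claims now follow from (P3). ∎

### 3.4 Degree Systems

The remaining prefixes can enforce an axiom only approximately. We therefore need an undecidable problem that tolerates errors.

**Definition 3.4.1.** A *degree system* has three sorts $U,V,W$, real registers $r_0,\dots,r_3$, a quantifier-free formula $\theta(u,v,w)$, and finitely many *conditions*
$$\mathbb E_{z\in B}\,g(x,z)+\ell(r)>0\qquad(x\in A).$$
The *root* $A$ and *target* $B$ are sorts, exactly one of which is $U$. The function $g$ is rational-valued and given by quantifier-free cases, and $\ell$ is rational affine. The left side is the condition's *value* at $x$.

An interpretation consists of three probability spaces, measurable relations, and registers in $[0,1]$.

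* It is *exact* if it is finite, $r_0>0$, $\theta$ always holds, and all values are positive.
* It is *loose* if $\theta$ fails with probability at most $r_0$, and each condition has value at least $-r_0$ outside a set of probability at most $r_0/2$.

**Lemma 3.4.2.** *From a tile set we can compute a degree system, with each sort a target, such that a periodic tiling yields an exact interpretation and a loose interpretation yields a tiling of $\mathbb N^2$.*

*Proof.* **Part 1 (The system).** Use a relation $S$, and binary predicates coding a tile $t(v,w)$ and colors $h(u,w)$, $c(u,v)$. Let $\theta$ be the conjunction of
$$S(v,u)\to\operatorname{north}t(v,w)=h(u,w),\qquad S(u,v)\to\operatorname{south}t(v,w)=h(u,w),$$
$$S(w,u)\to\operatorname{east}t(v,w)=c(u,v),\qquad S(u,w)\to\operatorname{west}t(v,w)=c(u,v).$$
Suppose $v_0,u_0,v_1,\dots$ and $w_0,u'_0,w_1,\dots$ are infinite $S$-walks on whose elements $\theta$ holds. Then $t(v_i,w_j)$ is a tiling.

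Put $\operatorname{out}_B(x)=\Pr_{z\in B}[S(x,z)]$ and $\operatorname{in}_B(x)=\Pr_{z\in B}[S(z,x)]$. With further predicates $F_k,P_k,I$, impose the following conditions. The value of an inequality is the difference of its sides, and one that does not mention a root element may take any admissible root.

1. $200r_3<1$, and $r_k>2r_0$ for $k=1,2,3$.
2. For $k=1,2,3$:
$$\Pr_v[F_k(v)]<r_k,\qquad\Pr_u[P_k(u,v)]<r_k,\qquad\Pr_v[F_k(v)\land P_k(u,v)]>7r_{k-1}.$$
3. $\operatorname{out}_B(x)>\frac13\operatorname{in}_B(x)+2r_3$, for all four choices of $(A,B)$.
4. $\Pr_u[I(u)]>\frac14$, and $\operatorname{out}_B(u)>\frac14\mathbf 1_I(u)$ for $B=V,W$.

**Part 2 (An exact interpretation).** Given a tiling of period $N\ge2$, let each sort be $\{0,\dots,N-1\}$ with weights proportional to $2^{-i}$. Let $S$ consist of the edges $v_i\to u_i\to v_{i+1}$ and $w_i\to u_i\to w_{i+1}$, with indices modulo $N$. Put $I=\{u_0\}$, and read $t,h,c$ from the tiling. Then $\theta$ and (4) hold, and (3) holds for small $r_3>0$.

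For $k=3,2,1$, choose an integer $n_k>1/r_k$. Give $V$ two new fair dice with $n_k$ faces, and give $U$ one. Let $F_k$ say that the first die of $v$ shows $0$. Let $P_k$ say that its second die agrees with that of $u$. Choose $0<r_{k-1}<1/(7n_k^2)$. Now (1) and (2) hold as well.

**Part 3 (A loose interpretation).** From (1) we get $r_3\le1/100$ and $r_0\le r_k$. Computing the probability of $F_k\land P_k$ in both orders, (2) gives
$$0.99\cdot6r_{k-1}\le(2r_k)^2+r_0.$$
Thus $r_{k-1}\le r_k^2$, and $r_0\le s^8$ for $s=r_3$.

Suppose $r_0>0$. Sample $n=\lceil s^{-2}\rceil$ points independently from each sort. By (3), nonexceptional points have outdegree at least $s$. The probability that some sampled triple violates $\theta$, or that some sampled point lacks a sampled successor in one of the four directions, is at most
$$n^3r_0+4n\bigl(r_0+(1-s)^n\bigr)\le8s^2+8s^6+8s^{-2}\exp(-1/s)<1.$$
So some sample contains both walks.

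Suppose instead that $r_0=0$, and fix $B\in\{V,W\}$. By (4), the edges from $U$ to $B$ have positive measure. By Fubini's theorem, almost every edge between these sorts ends at a point of positive indegree. By (3), almost every such edge therefore ends at a point of positive outdegree.

Take infinite independent samples from the three sorts. Almost surely $\theta$ holds throughout, some sampled point has positive outdegree, and every such point has a sampled successor of positive outdegree. Again we obtain both walks. ∎

We next represent a degree system inside one model. Use disjoint labels $U,V,W,K$ and predicates $D_0,\dots,D_3$. Let $r_j$ be the relative mass of $D_j$ in $K$. For a small rational $\lambda>0$, put
$$\omega=\mu(K),\qquad e=\lambda\mu(D_0\cap K)=\lambda r_0\omega.$$

Fix constants $\gamma_U,\gamma_V,\gamma_W\in\{\frac12,1\}$. Choose a rational $\kappa\in(0,1]$ with $|\kappa g|,|\kappa\ell|\le\frac12$ for all conditions. To a condition associate the $[0,1]$-valued function
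$$f(x,z)=\mathbf 1_B(z)\bigl(\tfrac12-\kappa g(x,z)\bigr)+\gamma_B\mathbf 1_K(z)\bigl(\tfrac12-\kappa\ell(\mathbf 1_{D_0}(z),\dots,\mathbf 1_{D_3}(z))\bigr).$$
Then
$$\Bigl|\int f(x,z)\,d\mu(z)-\gamma_B\omega\bigl(1-\kappa\cdot\operatorname{value}(x)\bigr)\Bigr|\le|\mu(B)-\gamma_B\omega|.\tag{3}$$
List all slices of these functions as $\chi_1(x),\dots,\chi_n(x)$. Let $A_c$ and $B_c$ be the root and target belonging to $\chi_c$.

**Definition 3.4.3.** A model is *$C$-calibrated* if $\omega>0$ and:

1. $|\mu(B)-\gamma_B\omega|\le Ce$ for $B=U,V,W$;
2. for each $c$, we have $\mu(\chi_c(x))\le\gamma_{B_c}\omega+Ce$ for all $x\in A_c$ outside mass $Ce$;
3. for all $u\in U$ outside mass $Ce$, and then all $v\in V$ outside mass $Ce$, the $w\in W$ violating $\theta$ have mass at most $Ce$.

**Lemma 3.4.4.** *If $C\ge1$ and $\lambda=\kappa/(12nC)$, every $C$-calibrated model yields a loose interpretation.*

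*Proof.* Each sort has mass at least $\omega/4$. After normalization, each exceptional set has probability at most $4C\lambda r_0$. So $\theta$ fails with probability at most $12C\lambda r_0\le r_0$.

The exceptions for the slices of one condition have total probability at most $r_0/3$. Outside them, averaging the slices and using (3) shows that the value is at least $-4C\lambda r_0/\kappa\ge-r_0$. ∎

Conversely, suppose we have an exact interpretation and prescribed masses for the labels. We *furnish* the model by putting scaled copies of the three sorts on $U,V,W$, giving $D_j$ relative mass $r_j$ in $K$, and making all dice fair. Suppose the label masses approach limits with $\mu(B)=\gamma_B\omega>0$. Then
$$\lim\mu(\chi_c(x))<\gamma_{B_c}\lim\omega\quad\text{for all $c$ and $x\in A_c$},\qquad\lim e>0.\tag{4}$$

### 3.5 Three Quantifiers

**Theorem 3.5.1.** *Consider any of the following prefixes:*

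* *(a) $\forall\forall Q^>$, $Q^>\forall Q^>$ or $\forall Q^>Q^>$, for any $T$;*
* *(b) $Q^\ge Q^\ge Q^\ge$ or $Q^>Q^>Q^>$, for $T<3$;*
* *(c) $Q^>Q^>Q^>$, for $T=3$.*

*From a tile set we can compute a sentence with this prefix that has a finite model if there is a periodic tiling, and no model if there is no tiling. In (b), the finite model satisfies the strict version.*

In each construction, the labels of $x$ and $y$ determine a set of permitted $z$. We may remove from this set a quantifier-free definable subset, called a *cut*. A good pair then bounds the mass of its cut. By *row $i$* we mean the case in which $x$ has label $i$.

Take the degree system of Lemma 3.4.2. In each case we show that every model is $C$-calibrated, for an explicit $C$ independent of $\lambda$, and that an exact interpretation gives a finite model. With $\lambda$ chosen as in Lemma 3.4.4, this proves the theorem.

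#### Proof of (a)

**Part 1 (The sentences).** Use probability measures, with $\tau=a/b$ in lowest terms and all $\gamma_B=1$. Label the universe by $\mathbb Z_q$. Reserve even labels
$$2\le i_1<\dots<i_n<U<V<W<K,$$
followed by further even labels called *selectors*. Let $m$ bound the reserved labels, and choose $p,q$ as in (1).

The matrix $\psi$ says that $z$ lies in $J_i$, where $i$ is the label of $x$, and avoids the applicable cut. Each cut in items 1–3 has a selector of its own and applies when $y$ has that label.

1. In row $i_c$: each slice of $\frac12(\mathbf 1_{B_c}+\mathbf 1_K)-\lambda\mathbf 1_{D_0\cap K}$.
2. In rows $U-1$, $V-1$, $W-1$: for each $c$, the label $i_c+p$.
3. In row $K-1$: for each $c$, the union of the labels $i_c+p$, $p$ and $U+p$.
4. In row $\sigma-1$, for a selector $\sigma$ and all $y$: the label $p$.
5. In row $i_c$, for $y\in A_c$: the set $\chi_c(y)$.
6. In row $U$, for $y\in V$: the set $\{z\in W:\neg\theta(x,y,z)\}$.

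Every cut in row $i$ lies within $J_i$. The three sentences are
$$\forall x\,\forall y\,Q^>z\,\psi,\qquad Q^>y\,\forall x\,Q^>z\,(y\in J_0\land\psi),\qquad\forall x\,Q^>y\,Q^>z\,(y\in J_0\land\psi).$$
By Lemma 2.3.1(3), each forces every label to have positive mass, and hence every surplus $s_i$ to be positive. In particular $\mu(J_0)>\tau$, so each sentence implies the next.

**Part 2 (Calibration).** Assume the third sentence. For every $x$, the good $y$ exhaust $J_0$ up to mass less than $s_0$. The cut of a good pair in row $i$ has mass less than $s_i$.

By (2) and item 4, every selector satisfies
$$\mu(\sigma)\ge s_{\sigma-1}>\mu(p)\ge s_0.$$
It therefore contains a good $y$ for every $x$. Items 1–3 and (2) now give
$$s_{i_c}>\tfrac12(\mu(B_c)+\omega)-e,\qquad\mu(B_c)>s_{i_c},\qquad\omega>s_{i_c}+s_0+s_U.$$
The positive numbers $\mu(B_c)-s_{i_c}$ and $\omega-s_{i_c}$ thus sum to less than $2e$. Hence $|\mu(B_c)-\omega|<2e$ and $s_0+s_U<2e$. Items 5 and 6 show that the model is $2$-calibrated.

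**Part 3 (The finite model).** For small $h>0$, prescribe these surpluses:

* $\omega'$ in the rows $i_c$;
* $\omega'+h$ in rows $U-1,V-1,W-1,K-1$;
* $h$ in the rows $\sigma-1$;
* $h^2$ elsewhere.

Choose $\omega'$ so that they sum to $1/b$. Then $\omega'\to1/(b(n+4))$ as $h\to0$.

Lemma 2.3.2 supplies positive label masses. The labels $U,V,W,K$ have mass $\omega'+O(h)$. The labels $i_c+p$ have mass $\omega'+O(h^2)$, and $p$ and $U+p$ have mass $O(h^2)$.

Furnish the model. By these estimates and (4), every cut is smaller than its row's surplus once $h$ is small. So the first sentence holds. ∎

#### Proof of (b)

**Part 1 (The sentence).** Use total mass $T$ and all $\gamma_B=1$. Write $\rho=(3-T)/2=a/b$ in lowest terms. The universe consists of labels $\mathbb Z_q$ and an unlabeled region $N$.

Reserve even labels as in (a), except that a selector is now a union of $bn+1$ reserved labels. Put
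$$R=\{i_1,\dots,i_n,U\},\qquad\omega_0=\frac1{q-n-1+nb},\qquad\eta=\frac{\omega_0}b.$$
The number of selectors will not depend on $q$. We can therefore take $q$ so large that (1) holds, $\eta<\rho$, and $m\omega_0<1/b^2$.

Let $\rho_i=\rho$ for $i\in R$, and $\rho_i=\rho-\eta$ otherwise. Write $\rho_i=a_i/b_i$ in lowest terms. For each $i$, use fresh predicates to partition $S_i=N\cup J_i$ into *classes* $Y_{i,k}$, for $k\in\mathbb Z_{b_i}$, and a *remainder*. Let $Z_{i,k}$ be the union of the remainder and $Y_{i,k+1},\dots,Y_{i,k+a_i}$.

The matrix says that $x$ has some label $i$, that $y$ lies in some $Y_{i,k}$, and that $z$ lies in $Z_{i,k}$ outside the applicable cut. For $i\in R$, we build the following placements into the definition of the partition.

* In row $i_c$, the label $A_c$ lies in class $0$, and $B_c\cup K$ lies in the remainder. For $y\in A_c$, the cut is $\chi_c(y)$.
* In row $i_c$, each class also contains one selector for each slice of $\frac12(\mathbf 1_{B_c}+\mathbf 1_K)-\lambda\mathbf 1_{D_0\cap K}$. That slice is the selector's cut.
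* In row $U$, the label $V$ lies in class $0$, and $W$ lies in the remainder. For $y\in V$, the cut is $\{z\in W:\neg\theta(x,y,z)\}$.

**Part 2 (Calibration).** Assume the weak sentence. Let the labeled mass be $1+\alpha$, where $\alpha\ge0$. Then $\mu(S_i)=2-\rho+s_i$.

Fix a good $x$ of label $i$. Let its good $y$ have mass $g\ge1$, and let $\nu$ be their distribution among the classes. For $k$ in the support of $\nu$, we have $\mu(Z_{i,k})\ge1$. Hence
$$\nu(\{k+1,\dots,k+a_i\})\ge\frac{1+g-\mu(S_i)}g\ge2-\mu(S_i)=\rho-s_i.\tag{5}$$
Lemma 2.3.1(1) gives $s_i\ge\rho-\rho_i$.

Now let the set $G$ of good $x$ have mass $g'\ge1$. Then
$$\mu(J_i\cap G)\ge\mu(J_i)-(1+\alpha-g')\ge g'\rho+s_i.$$
By Lemma 2.3.1(3), $G$ meets every label. So $s_i\ge0$ on $R$, and $s_i\ge\eta$ elsewhere. From (2),
$$\alpha+\sum_{i\in R}s_i\le\frac1b-(q-n-1)\eta=n\omega_0.\tag{6}$$
The window of a reserved label meets $[0,m]$ only in an odd label, so it avoids $R$. Every reserved label therefore has mass at least $b\eta=\omega_0$.

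Let $i\in R$. Since $s_i<1/b^2$, inequality (5) and Lemma 2.3.1(2) show that all classes contain good $y$. Thus the numbers $t_{i,k}=\mu(Z_{i,k})-1$ are nonnegative. If the classes have total mass $1+\beta_i$, then $\beta_i\ge0$ and
$$\frac1b\sum_kt_{i,k}=s_i-(1-\rho)\beta_i.\tag{7}$$
In particular $\beta_i\le bs_i\le bn\omega_0$, which is less than the mass of a selector. So each selector of row $i$ contains a good $y$.

Averaging the slices in each class gives
$$t_{i_c,k}\ge\phi_c:=\tfrac12(\mu(B_c)+\omega)-e\qquad\text{for all }k.$$
Hence $s_{i_c}\ge\phi_c$. We can now rewrite (6) with only nonnegative terms on the left:
$$\alpha+s_U+\sum_c\Bigl[(s_{i_c}-\phi_c)+\tfrac12(\mu(B_c)-\omega_0)+\tfrac12(\omega-\omega_0)\Bigr]\le ne.$$
It follows that $\alpha\le ne$, $|\mu(B_c)-\omega|\le2ne$, and $\phi_c\le\omega+ne$. By (7), each of $\beta_{i_c}$, $t_{i_c,0}-\phi_c$, $\beta_U$ and $t_{U,0}$ is at most $bne$.

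The labeled $x$ that are not good have mass at most $\alpha$. For a good $x$ in row $i$, the $y$ in the classes that are not good have mass at most $\beta_i$. A good pair with $y$ in class $0$ has a cut of mass at most $t_{i,0}$. Thus the model is $2bn$-calibrated.

**Part 3 (The finite model).** Put $\alpha=s_U=h$, and $s_i=\eta+h$ for $i\notin R$. Give the $s_{i_c}$ the common value determined by (2), which is $\omega_0-O(h)$. All labels get positive mass, and the reserved ones get $\omega_0+O(h)$. The region $N$ gets mass $2-2\rho-h>0$.

Furnish the model, and give each class in row $i$ mass $(1+h^2)/b_i$. The prescribed placements fit, because the reserved labels have total mass below $1/b$. Then
$$\mu(Z_{i,k})-1=s_i-(\rho-\rho_i)-(1-\rho_i)h^2>0.$$
In row $i_c$ this tends to $\omega_0$, while the cuts have smaller limits by (4). The cuts in row $U$ are empty. So the strict sentence holds for small $h$. ∎

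#### Proof of (c)

**Part 1 (The sentence).** Use total mass $3$, with $\gamma_U=1$ and $\gamma_V=\gamma_W=\frac12$. Partition the universe into $K$, the *left* labels $X_0,\dots,X_l,U$, and the *right* labels $Y_0,\dots,Y_l,V,W$.

Assign a label $F(i,j)$ to each left label $i$ and right label $j$ as follows.

* $F(X_t,Y_t)=X_{t+1}$ and $F(X_{t+1},Y_t)=Y_{t+1}$ for $t<l$, and $F(X_l,Y_l)=U$.
* $F(X_0,j)=Y_0$ for $j\ne Y_0$.
* $F(X_t,V)=F(X_t,W)=U$ for $t\ge1$.
* $F(U,V)=W$ and $F(U,W)=X_0$, while $F(U,Y_t)$ alternates between $V$ and $W$.
* The remaining pairs, called *spare*, take the values $U,V,W$ in rotation.

The matrix says that $x$ has a left label $i$, that $y$ has a right label $j$, and that $z$ lies in $K\cup F(i,j)$ outside the cut.

Let $K_0\subseteq K$ be given by a fresh predicate. Take $l$ large enough to put each of the following cuts on a different pair:

* for $A_c=U$, the set $\chi_c(x)$ on a pair $(U,Y_t)$ of value $B_c$;
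* for $A_c\ne U$, the set $\chi_c(y)$ on a pair $(X_t,A_c)$ with $t\ge1$;
* for $B=U,V,W$, each slice of $\gamma_B\mathbf 1_K-\lambda\mathbf 1_{D_0\cap K}$ on a spare pair of value $B$;
* $K\setminus K_0$ on a spare pair of value $W$;
* $K_0\cup\{z\in W:\neg\theta(x,y,z)\}$ on $(U,V)$.

**Part 2 (Calibration).** In a model, let the left and right masses be $1+\alpha$ and $1+\beta$. Then $\alpha,\beta>0$. Put $\delta=\alpha+\beta=1-\omega$.

Call a label *big* if its mass exceeds $\delta$. A big left label contains a good $x$, and a big right label contains a good $y$ for every good $x$. Call a pair of labels *occupied* if it contains a good pair $(x,y)$ with $x$ good. For such a pair,
$$\mu(F(i,j))>\delta+\mu(\text{cut}),\tag{8}$$
so $F(i,j)$ is big.

Start from any occupied pair and apply these rules. From left label $X_t$ with $t\ge1$, we reach a later $X$-label or $U$. From $U$, we reach $(U,W)$ and then $X_0$. So $X_0$ contains a good $x$.

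If some good $y$ for this $x$ lies outside $Y_0$, then $Y_0$ is big by (8). Otherwise $\mu(Y_0)>1\ge\delta$, and again $Y_0$ is big. Thus $(X_0,Y_0)$ is occupied. Following $F$, we find that $X_1,Y_1,\dots,X_l,Y_l,U,V,W$ are all big. In particular, every pair carrying a cut is occupied.

Averaging (8) over the slices on spare pairs gives
$$\xi_B:=\mu(B)-\gamma_B\omega-\delta+e>0.$$
On the other hand,
$$\mu(U\cup V\cup W)\le2+\delta-\mu(X_1)<2=2\omega+2\delta.$$
Therefore $\delta+\xi_U+\xi_V+\xi_W<3e$. It follows that $\omega>0$, that $\alpha,\beta<3e$, and that $|\mu(B)-\gamma_B\omega|<2e$.

By (8), the cut of any good pair of value $B$ has mass below $\gamma_B\omega+2e$. Adding the two bounds involving $K_0$ shows that the violations of $\theta$ at a good pair have mass below $4e$. The model is $4$-calibrated.

**Part 3 (The finite model).** Put $\alpha=\beta=h^3$. Give each $X_t$ and $Y_t$ mass $h^2$, and give $W$ mass $\frac12+h$. This determines the masses of $U,V,K$. Let $K_0$ be half of $K$, and furnish the model.

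For small $h$, inequality (8) holds at every pair. This is immediate when there is no cut or the cut is half of $K$, and otherwise it follows from (4). So the sentence holds. ∎

### 3.6 The Classification

**Corollary 3.6.1.** *Let $k\ge3$. Satisfiability over finite, countable, or all models is undecidable for $(Q^\ge)^k$ when $T<k$, and for $(Q^>)^k$ when $T\le k$.*

*Proof.* Choose $0\le j\le k-3$ such that Theorem 3.5.1(b) or (c) applies at total mass $T-j$. Partition the universe into $P_0,\dots,P_j$. Require the three variables of that theorem's sentence to lie in $P_0$. Add $j$ measure quantifiers whose variables must lie in $P_1,\dots,P_j$, respectively, and fill the prefix with vacuous quantifiers.

In any model, $\mu(P_0)\le T-j$. Scaling up the measure on $P_0$ gives a model of the original sentence. Conversely, a finite strict model can be scaled down slightly and supplemented by $j$ points of mass greater than $1$. Apply (P2). ∎

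*Proof of Theorem B.* Here $T=1/(1-\epsilon)$. Proposition 3.1.1 covers $k\le T$, including $k\le1$. Proposition 3.2.3(1) covers $k=2$, and Corollary 3.6.1 covers the rest. ∎

*Proof of Theorem A.* Pass to the dual prefix, with $T=1/\epsilon$. Propositions 3.1.1 and 3.2.3(2) give the decidable cases.

Any other prefix has length at least three. If some $\forall$ precedes a $Q^>$, the prefix has one of
$$\forall Q^>\forall,\qquad\forall\forall Q^>,\qquad Q^>\forall Q^>,\qquad\forall Q^>Q^>$$
as a subsequence. These are undecidable by Proposition 3.3.1, Theorem 3.5.1(a) and (P2). Vacuous quantifiers do not affect truth, so the whole prefix is undecidable too.

Otherwise the prefix is $(Q^>)^k\forall^m$ with $k\ge T$. For $k\ge3$, use Corollary 3.6.1. For $k=2$ we have $m\ge1$, and Proposition 3.3.1 applies. ∎

### 3.7 Finite Satisfiability with Two Quantifiers

*Proof of Theorem C.* By Lemma 3.2.2, finite satisfiability reduces to solving a Boolean combination of polynomial inequalities over $\mathbb Q$. The four-square theorem reduces that problem to one equation. For the converse, it suffices to treat the prefix $Q^\ge Q^\ge$.

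**Part 1 (Quadratic equations).** We use a standard homogenization device; compare [12, Ch. 7]. Let $F^h(\vec\xi,z)$ be the homogenization of an integer polynomial $F$. Consider
$$F^h(\vec\xi,z)=0,\qquad z^2+2t^2=1.$$
The conic has rational points with arbitrarily small $z$, but none with $z=0$. So this system has a rational solution iff $F$ does, and it then has one with all coordinates in $[-1,1]$.

Introduce unknowns for the monomials, and write the resulting cube as part of a rational linear image of a simplex. We obtain rational quadratic forms $q_1,\dots,q_s$ such that $F$ has a rational zero iff $P=\sum_jq_j^2$ has a rational zero on the simplex $\{w\ge0:\sum_iw_i=1\}$.

**Part 2 (Blocking systems).** Take finitely many types. Declare some ordered pairs *blocked*, and some other pairs of distinct types *contested*, symmetrically.

Consider the sentence $Q^\ge x\,Q^\ge y$ whose matrix says that $x$ has a type, that the pair of types is not blocked, and that $x$ wins if the pair is contested. A binary predicate determines which end wins. An untyped $y$ is always permitted.

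Scale the total mass to $1/\epsilon$. The sentence has a finite model iff there are rational masses $m_s\ge0$ and rational shares $p_{st}\ge0$, with $p_{st}+p_{ts}=1$ on contested pairs, such that
$$\sum_sm_s\ge\frac1\epsilon-1,\qquad\sum_{(s,t)\text{ blocked}}m_t+\sum_{(s,t)\text{ contested}}p_{st}m_t\le1\quad\text{whenever }m_s>0.\tag{9}$$
For necessity, make the weights rational, restrict to the elements satisfying the inner quantifier, and average. For sufficiency, scale the masses to total $1/\epsilon-1$, add an untyped point of mass $1$, and use Lemma 3.2.1.

We will use two cycles of *nodes*, each node being a set of types. A type blocks its whole cycle except the next node. It also *reads*, that is, blocks, specified types of the other cycle. If cycle $\sigma\in\{0,1\}$ has mass $1+d_\sigma$, then (9) says, for each type of positive mass,
$$\text{mass of the next node}\ge d_\sigma+\text{masses read}+\text{contested masses lost}.$$
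When $d_\sigma>0$, all nodes of the cycle must have positive mass. Each node then satisfies a lower bound imposed by its predecessor.

Give each cycle $n$ *idle* nodes, whose lower bound is just $d_\sigma$. Every other bound reads one idle node of the opposite cycle, and so includes $D=d_0+d_1$. In Parts 3 and 4 we assume $d_0,d_1>0$ and measure the nonidle nodes in units of $D$.

**Part 3 (Gates).** A *signal* is the total mass of one or two specified types, called its members. An *input* is a sum of $j$ signals, with repetitions allowed, plus an integer that is at least $4j+2$.

Any input can be made a lower bound, or part of one, in either cycle. To each occurrence of a member, attach a chain of two relay nodes, one in each cycle. Each relay is bounded below by $1$ plus the preceding mass in the chain. Read the appropriate relay, and adjust the constant by reading nodes with lower bound $1$. The relays count every member twice.

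A *gate* with inputs $M,a_1,\dots,a_k$ has a node $X$ with $k$ types, of masses $v_i$, and a one-type node $Y$ in the other cycle. Both nodes have lower bound $M$. Type $i$ of $X$ reads $a_i+v_i$ through relays and is contested with $Y$. Their successors satisfy
$$m_{X'}\ge1+a_i+v_i+p_im_Y\quad(v_i>0),\qquad m_{Y'}\ge1+\sum_i(1-p_i)v_i.$$
The gate's *output* is the signal $m_{X'}+m_{Y'}$. Put $w_i=v_i/m_X$. Averaging gives
$$m_{X'}+m_{Y'}\ge2+M+\sum_iw_i(a_i+Mw_i).\tag{10}$$
Equality is attainable if the numbers $c_i=a_i+Mw_i$ differ by at most $M$: take $p_i=(\max_jc_j-c_i)/M$.

Our first gate has $M=a_i=2$, and its proportions $w$ are the simplex variables of Part 1. It supplies signals with *nominal values* $2w_i$ and $6+2|w|^2$.

All later gates have $k=2$, with nominal inputs satisfying $|a_1-a_2|\le2M$. The minimum of the right side of (10) is then
$$2+\frac{3M}2+\frac{a_1+a_2}2-\frac{(a_1-a_2)^2}{8M}.\tag{11}$$
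We take this as the nominal output. It is attainable, because $c_1-c_2=(a_1-a_2)/2$ at the minimum.

By induction, each signal is at least its nominal value at $w$. The total mass of the nonidle nodes is therefore at least a *nominal total*
$$\text{constant}+\sum_\varsigma n_\varsigma\,\varsigma(w),$$
where $\varsigma$ ranges over the signals and each $n_\varsigma$ is a nonnegative integer. For rational $w$, this total is attained with rational masses and shares. We can raise any $n_\varsigma$ by one, by adding one relay for each member of $\varsigma$.

**Part 4 (Computing $P$).** For each nonzero form $\ell=w_i\pm w_j$ with $i\le j$, add a gate with a large constant $M$ and inputs $c\pm2\ell$. These inputs are available for large $c$, since $\sum_iw_i=1$.

Up to additive constants and positive factors, our signals are now
$$w_i,\qquad|w|^2,\qquad-(w_i\pm w_j)^2.$$
They span the quadratic polynomials modulo constants. Some combination of all of them, with positive coefficients, is constant. Hence every rational quadratic polynomial is, up to a constant, a combination of all these signals with positive rational coefficients.

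Put $L=12+2|w|^2$. Every positive integer multiple of $L$ is an input. Since $|w|^4$ is a positive definite form in the monomials $w_iw_j$, for large $C$ we can compute an identity
$$CL^2-P=\sum_j\lambda_jg_j^2,$$
with positive rationals $\lambda_j$ and rational polynomials $g_j$ of degree at most two.

For each $j$, add a gate in which $a_1-a_2$ is a positive multiple of $g_j$ and $M$ is a large multiple of $L$. By (11), its output is a quadratic polynomial minus a positive multiple of $g_j^2/L$. Consequently
$$P/L=CL-\sum_j\lambda_jg_j^2/L$$
is, up to a constant, a combination of all signals with positive rational coefficients. Multiply by a large common denominator $N$, and raise the $n_\varsigma$ to match. The nominal total becomes
$$\Phi+NP(w)/L(w)$$
for a computable rational $\Phi$.

**Part 5 (The reduction).** Since $\epsilon<1/4$, we can choose $n>|\Phi|+1$ so large that
$$D^*=\frac2{n-1+\Phi}\quad\text{satisfies}\quad\frac1\epsilon-3-D^*\ge1.$$
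Write $1/\epsilon-3-D^*=q/(q-p)$. Add types $\mathbb Z_q$, where $i$ blocks $\mathbb Z_q\setminus J_i$, with no blocking to or from the cycles. By Lemma 2.3.1(1), their total mass is at most $q/(q-p)$. Equal masses attain this bound.

A solution of (9) must now have $D\ge D^*$. If $d_\sigma>0$, the idle nodes give $d_\sigma\le1/(n-1)<D^*$. Hence both $d_\sigma$ are positive, and Parts 3 and 4 apply. Summing over both cycles gives
$$2+D\ge D\bigl(n+\Phi+NP(w)/L(w)\bigr).$$
Together with $D\ge D^*$, this forces $P(w)=0$ at a rational point.

Conversely, let $w$ be a rational zero of $P$. Choose masses attaining the nominal total, and let $\Phi_0+\Phi_1=\Phi$ be its division between the cycles. Multiply these masses by $D^*$, and give each idle node of cycle $\sigma$ mass
$$d_\sigma=\frac{1-D^*\Phi_\sigma}{n-1}>0.$$
Then $d_0+d_1=D^*$, and cycle $\sigma$ has mass $1+d_\sigma$. With the types $\mathbb Z_q$ at their maximum mass, this is a rational solution of (9). ∎

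## 4 Future Work

### 4.1 The Remaining Finite Case

We have not settled finite satisfiability for two universal quantifiers when $1/4\le\epsilon<3/7$. Lemma 3.2.2 still reduces it to rational solvability. However, the two cycles and the additional types of Section 3.7 no longer fit in the available mass. Is $3/7$ the true boundary?

### 4.2 Richer Languages and Exact Degrees

Our lower bounds persist when equality or function symbols are added. The argument of Section 3.2 does not cover equality, because a witness could then be forced to have positive mass. It would also be useful to determine the exact degree of each undecidable prefix over countable and unrestricted models, and whether that degree changes with $\epsilon$.
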